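\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\1}{\mathbf 1}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Err}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Self-Tuning Skewless Clock Synchronization:\\ Convergence and Long-Run Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies clock synchronization when the nodes know neither the network nor the noise. It proposes a protocol with no gains to tune. Each node reads one weighted average of offsets per poll, adjusts only its clock rate, and exchanges no other data. We assume simultaneous polls and a fixed directed graph in which every node has a path to a leader. We first prove that, without noise, the clocks synchronize whatever the timing loops. We then bound the long-run root mean square error under jitter, bias and wander of unknown statistics, with finite power and slowly growing peaks. The network enters the bound only through $H$, the largest mean time for a random walk to reach the leader. For a class of oscillators that includes flicker and random-walk frequency noise, the error is within a constant factor of the minimax error of protocols that use the same measurements and know the network and the noise levels. This holds whenever $H$ is at most a constant times the depth of the network or the best averaging time. On symmetric graphs with constant bias the bound improves. On a long path with a wandering leader, it is smaller by a polynomial factor than the error of the skewless protocol of Mallada et al.\ under its best tuning. All guarantees are asymptotic in time.
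\end{abstract}

\section{Introduction}

A synchronization protocol has to decide how long to average its measurements. A short average passes network jitter to the clock, and a long one fails to follow the wander of the oscillator. For one client and one server the best compromise is known as the Allan intercept, and practical clock disciplines try to operate near it \cite{levine,mills}.

In a network the decision is harder, because each disciplined clock is the reference of other clocks. Mallada, Meng, Hack, Zhang and Tang \cite{mallada} showed that timing loops can be tolerated and can even reduce the error. Their protocol is \emph{skewless}: it steers the rate from offset measurements, with no skew estimate and no jumps. Its gains are obtained from a nonconvex $\mathcal H_2$ problem that needs the whole topology and all noise levels. They close by asking for a distributed algorithm that adapts the parameters to the network conditions.

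Two difficulties stand in the way. First, a node never observes the quantity that matters, which is its offset to the leader. It cannot tell upstream errors from its own wander, and it does not know how deep the network is. Second, any linear time-invariant loop that removes skew amplifies some frequencies. Gains that suit one link give exponential error growth along a chain \cite{seiler} and instability on large directed rings \cite{tegling}. It would therefore be natural to expect local tuning to be harmful.

This paper shows that one local tuning criterion avoids both difficulties. Each node steers so that its next measured offset is uncorrelated with its past offsets and with its own corrections. For simultaneous polls on a fixed graph with a reachable leader, we obtain the following results.
\begin{itemize}
\item One protocol synchronizes noiseless clocks on every such directed graph (Theorem~\ref{th:conv}).
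\item Under noise with finite power and slowly growing peaks, its long-run error obeys an explicit bound at every sufficiently long averaging time, and hence at the best of them (Theorems~\ref{th:dir} and~\ref{th:sym}). No statistical model of the oscillators is needed. Constant aging and sinusoidal frequency variations do not contribute to the bound.
\item Under the conditions of Corollary~\ref{cor}, knowing the network and the noise levels cannot improve the worst-case error by more than a constant factor (Theorem~\ref{th:low}).
\end{itemize}
This answers the question of \cite{mallada} for long-run accuracy, in the minimax sense and for given link weights.

Section~\ref{sec:model} gives the model and reviews how gains are chosen today. Section~\ref{sec:alg} describes the protocol, and Section~\ref{sec:conv} analyzes its convergence. Section~\ref{sec:noise} treats noise and optimality. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:end} concludes. Proofs are in the appendices.

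\section{Computer Clocks and Synchronization}\label{sec:model}

There is a leader $0$ and there are clients $1,\dots,n$. Polls take place at times $t=1,2,\dots$, and all sequences are zero for $t\le0$. We write $U$ for the unit delay, $(Uy)(t)=y(t-1)$, and set $\Delta_\tau=1-U^\tau$ and $\Delta=\Delta_1$.

Between polls $t-1$ and $t$, clock $i$ runs at the rate $r_is_i(t)$, where $r_i>0$ is an unknown constant. Just after poll $t-1$ the node adds a \emph{skew correction} $u_i(t)$ to $s_i$. The wander of the oscillator also perturbs $s_i$. The offset $z_i$ between clock $i$ and the leader is then
\begin{equation}\label{eq:clock}
z_i=h_i+r_ic_i,\qquad \Delta^2c_i=u_i ,
\end{equation}
where $h_i$ is the offset the clock would have without corrections. The node knows $c_i$, but not $h_i$ or $z_i$. We call $d_i=\Delta^2h_i$ the \emph{wander}. It includes the wander of the leader, and its first two values encode the initial offset and skew. In \cite{mallada} a correction acts one poll later than here. That case fits \eqref{eq:clock} if only every second poll is used.

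Client $i$ has weights $\alpha_{ij}\ge0$, $j\ne i$, with $\sum_j\alpha_{ij}\le1$. There is an edge from $i$ to $j$ when $\alpha_{ij}>0$. With $z_0=0$, the client measures
\begin{equation}\label{eq:meas}
e_i=\sum_{j}\alpha_{ij}(z_j-z_i)+w_i,\qquad\text{that is,}\qquad e=-Lz+w .
\end{equation}
Here $w$ is the measurement error, $L=I-P$, and $P$ is a substochastic $n\times n$ matrix. \emph{Throughout, every client has a directed path to the leader.} Thus $L^{-1}=\sum_{k\ge0}P^k$ is nonnegative, and $(L^{-1}\1)_i$ is the mean time for the random walk with these weights to go from $i$ to the leader.

For a horizon $T$, let $\ip xy=\sum_{t=1}^Tx(t)y(t)$ and $\|x\|^2=\ip xx$. Let $\rms(x)=\limsup_{T}\|x\|/\sqrt T$.

\begin{assumption}[Noise]\label{as}
The measurement error is $w_i=\xi_i+b_i$. The \emph{jitter} $\xi_i$ is a martingale difference sequence with bounded conditional variance, for a filtration $(\mathcal F_t)$ such that $w(t)$ and $h(t+1)$ are $\mathcal F_t$-measurable. Almost surely, the jitter, the \emph{bias} $b_i$ and the wander $d_i$ have finite $\rms$, and $|w_i(t)|+|d_i(t)|=o(t^{1/4})$.
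\end{assumption}

The bias and the wander may be nonstationary and may be chosen by an adversary. All three noises may be correlated across nodes. Their levels are
\begin{equation}\label{eq:levels}
\nu_i=\rms(\xi_i),\qquad \delta_i=\rms(b_i),\qquad
\sigma_i(\tau)=\frac{\rms(\Delta_\tau^2h_i)}{\sqrt2\,\tau}.
\end{equation}
The function $\sigma_i$ is the empirical Allan deviation \cite{allan} of oscillator $i$ against the leader.

Existing protocols differ in how they map measurements to corrections.

\subsection{Fixed gains}
The protocols of \cite{carli,mallada} are linear. When $L$ has real eigenvalues, \cite{mallada} gives gains that ensure convergence independently of the topology. This does not extend to all directed graphs \cite{tegling}. Serial consensus \cite{hansson} removes that obstacle by passing additional messages. Error bounds independent of the length of a chain are impossible for a wide class of nonlinear controllers as well \cite{farnam}, so the question is how fast the error has to grow.

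\subsection{Gains computed from known noise levels}
The $\mathcal H_2$ design of \cite{mallada} is of this kind. Recent work on gradient clock synchronization \cite{lenzen} exploits the stability of oscillators and of measurement errors. It treats undirected graphs and uses known bounds on how much these quantities can change.

\subsection{Adaptive gains}
Adaptive time constants are used in \cite{levine,mills}, and adaptive integral gains in \cite{yildirim}. Adaptive consensus protocols such as \cite{li} converge on unknown directed graphs, in continuous time and with exact relative states. We know of no earlier adaptive protocol with an order-optimal error bound on general directed graphs under unknown noise.

\section{Self-Tuning Skewless Synchronization}\label{sec:alg}

The protocol has three properties.
\begin{enumerate}
\item It changes only the rate, so the clocks are continuous.
\item Its only input is $e_i$.
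\item It is the same for every node, network and noise level.
\end{enumerate}

To see the idea, ignore $w$. Then $z_i+e_i=(Pz)_i$, so clock $i$ is a forecast of a local average and $e_i$ is the forecast error. If $e_i$ were orthogonal to $z_i$, we would have
\[
\|z_i\|^2=\|(Pz)_i\|^2-\|e_i\|^2 .
\]
No node would amplify what it receives, and loops would be harmless. A node cannot enforce this, since it does not know $z_i$. It can, however, make $e_i$ orthogonal to its own corrections, and it can make $e_i$ white. The first property takes care of the fast part of $z_i$, up to the wander. The second takes care of the slow part, because a white sequence has little energy in a narrow band.

We drop the node index. Let $\ell_t=\lceil t^{1/9}\rceil$ and $\eta_t=\ell_t^{-1/4}$. The node keeps a vector $S$ of running correlations and a radius $A$, with $S(1)=0$ and $A(1)=0$. It also keeps a sequence $\bar e$, which equals $e$ except at discarded polls, where it is zero. Define the regressor and the trend
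\begin{align}
\phi(t)&=\Big(u(t),\ \big(\tfrac1ju(t-j),\ \tfrac1je(t-j),\ \tfrac1j\bar e(t-j)\big)_{1\le j\le\ell_t}\Big),\label{eq:phi}\\
\gamma(t)&=\frac1{\ell_t}\sum_{j=1}^{\ell_t}\big(2c(t-j)-c(t-2j)\big).\label{eq:gamma}
\end{align}
Vectors are padded with zeros as $\ell_t$ grows. A value of $u(t)$ is \emph{admissible} if the resulting $c(t)=2c(t-1)-c(t-2)+u(t)$ satisfies $|c(t)-\gamma(t)|\le A(t)$. The admissible values form an interval, and $S(t)^{\mathsf T}\phi(t)$ is an affine function of $u(t)$.

\medskip
\noindent{\bf Algorithm 1 (ST):} For each $t\ge1$, every client does the following.
\begin{itemize}
\item \emph{Steer.} If $S(t)^{\mathsf T}\phi(t)=0$ for an admissible $u(t)$, apply that value and set $\varsigma=0$. If there are several, take $c(t)=\gamma(t)$. If there is none, $S(t)^{\mathsf T}\phi(t)$ has a constant sign $\varsigma=\pm1$ on the interval; choose $u(t)$ so that $c(t)=\gamma(t)+\varsigma A(t)$.
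\item \emph{Measure} $e(t)$. Set $\bar e(t)=0$ if $\varsigma e(t)>0$, and $\bar e(t)=e(t)$ otherwise. Let $\tilde e(t)=e(t)-\bar e(t)$.
\item \emph{Update}
\begin{equation}\label{eq:upd}
S(t+1)=S(t)+\bar e(t)\phi(t),\qquad A(t+1)=A(t)+\eta_t|\tilde e(t)| .
\end{equation}
\end{itemize}
\medskip

When the radius is not binding, $u(t)$ is a linear combination of past offsets and corrections, with gains that are ratios of running correlations. The radius prevents errors from growing faster than the correlations can register them. It widens only when the clock is at the boundary and the measurement pushes it outward.

\subsubsection*{Differences with self-tuning regulators}
Whiteness as a tuning criterion is classical \cite{mehra}. The two orthogonality conditions are those that {\AA}str\"om and Wittenmark \cite{astrom} found at the limit of a self-tuning regulator. Stability proofs such as \cite{guo} concern one regulator and a plant of known structure, and decentralized versions such as \cite{ioannou} restrict the strength of the coupling. Here each node faces an arbitrary network of other adapting nodes, and we do not need the gains to converge.

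The choice of a zero of $S^{\mathsf T}\phi$ is the defensive forecasting rule of Vovk, Takemura and Shafer \cite{vovk}, which is related to approachability \cite{blackwell} and calibration \cite{foster}. Discarding saturated samples is a standard anti-windup device. Orthogonality of least-squares predictions has been used on acyclic networks in \cite{kearns}, where every agent is trained on the true label. Our contribution is to show that these local conditions control an error that no node observes, through arbitrary loops.

\subsubsection*{Notation}
For a polynomial $G$ in $U$, $|G|$ is the Euclidean norm of its coefficients. For a function $\sigma$ and a real $W>1$, let
\begin{equation}\label{eq:Sigma}
\Sigma^{\pm}(W)=\sum_{\tau\in\{1,2,4,\dots\},\ \tau<W}\tau^{\pm1/2}\sigma(\tau).
\end{equation}
We write $\Sigma_i^\pm$ when $\sigma=\sigma_i$.

\section{Convergence Analysis}\label{sec:conv}

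The analysis has two stages. We first show that each node meets the tuning criterion relative to the total energy in the network, without assuming that this energy is under control. We then turn the criterion into an inequality that can be summed over the graph.

\subsection{Asymptotic Behavior}

Call the system \emph{noiseless} if $w=0$ and $d(t)=0$ for $t\ge3$. Initial offsets and skews are then arbitrary. The next two lemmas hold in each of the following settings.
\begin{itemize}
\item[(a)] Assumption~\ref{as} holds, and $N=N_T=T+\sum_i\|z_i\|^2$.
\item[(b)] The system is noiseless, and $N=N_T=\sum_i\|z_i\|^2$ tends to infinity.
\end{itemize}
Limits are taken as $T\to\infty$, for a fixed network and a fixed noise path.

\begin{lemma}[Orthogonality]\label{lem:orth}
Under ST, every client satisfies:
\begin{enumerate}
\item $\max_{t\le T}|z(t)|=o(\sqrt N)$;
\item $\ip{\bar e}{U^ju}=o(N)$ for each $j\ge0$, and $\ip{\bar e}{U^j\bar e}$ and $\ip{\bar e}{U^je}$ are $o(N)$ for each $j\ge1$;
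\item $\ip{\tilde e}{z}\ge-o(N)$ and $\ip{\tilde e}{\Delta z}\ge-o(N)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Local Inequalities]\label{lem:loc}
Under ST, for every client $i$ and every fixed $W>1$,
\begin{align}
-\ip{e_i}{z_i}&\le\|\bar e_i\|\big(3W^{-1/2}\|z_i\|+4\Sigma_i^+(W)\sqrt T\big)+o(N),\label{eq:loc1}\\
-\ip{e_i}{\Delta z_i}&\le\|\bar e_i\|\big(4W^{-3/2}\|z_i\|+4\Sigma_i^-(W)\sqrt T\big)+o(N).\label{eq:loc2}
\end{align}
In setting (a), both remain true if $\sigma_i$ is computed after subtracting from $d_i$ a constant and any finite sum of sinusoids.
\end{lemma}

The proofs are in Appendix~\ref{app:lem}. The number $W$ plays the role of an averaging time. It does not appear in the protocol, so we are free to choose it after the network and the noise are given.

\subsection{Synchronization on Directed Graphs}

\begin{theorem}[Convergence]\label{th:conv}
Suppose that every client has a path to the leader and that the system is noiseless. Under ST, $\sum_tz_i(t)^2<\infty$ for every $i$. In particular, the offset and the rate difference between each clock and the leader tend to zero.
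\end{theorem}

The proof is in Appendix~\ref{app:dir}. There is no condition on the spectrum of $L$, on the size of the network or on the skews.

\section{Network Delays and Clock Wander}\label{sec:noise}

We measure a vector $v$ of per-node quantities in the \emph{worst-node norm} $\max_i|v_i|$ or in the \emph{average norm} $(\frac1n\sum_iv_i^2)^{1/2}$. Once a norm is chosen:
\begin{itemize}
\item $\nu$, $\delta$ and $\sigma(\tau)$ are the norms of the vectors in \eqref{eq:levels}, or any upper bounds on them;
\item $Z$ is the norm of $(\|z_i\|)_i$, and the long-run error is $\Err=\limsup_TZ/\sqrt T$;
\item $H$ is the induced norm of $L^{-1}$.
\end{itemize}
In the worst-node norm, $H$ is the largest mean time to reach the leader. For a tree with unit weights this is the depth. We use the average norm only for symmetric $L$, and then $H=1/\lambda_{\min}(L)$. In both cases $H\ge1$.

\subsection{Accuracy on Directed Graphs}

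\begin{theorem}[Directed Graphs]\label{th:dir}
Suppose that every client has a path to the leader and that Assumption~\ref{as} holds. Under ST, in the worst-node norm, almost surely
\begin{equation}\label{eq:dir}
\Err\le\inf_{W\ge32H}\ \max\Big\{4\sqrt W\,\Sigma^+(W),\ \ \frac{16H\nu}{\sqrt W}+7H\delta\Big\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:dir}. For the oscillators of Section~\ref{ssec:opt}, the first term is of order $W\sigma(W)$, the time error of a clock left to run freely for $W$ polls. The second is the error of averaging $W$ measurements with jitter $H\nu$ and bias $H\delta$. The network thus does as well, up to a constant, as one well-tuned link with delay $H$ and with $H$ times the measurement noise.

\subsection{Accuracy on Symmetric Graphs}

When the links between clients are bidirectional, the same protocol can use much shorter averaging times.

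\begin{theorem}[Symmetric Graphs]\label{th:sym}
Suppose in addition that $L$ is symmetric and that each bias $b_i$ is constant in time. Under ST, in the average norm, almost surely
\begin{equation}\label{eq:sym}
\Err\le\inf_{W\ge12\sqrt H}\ \max\Big\{4\sqrt W\,\Sigma^+(W),\ \ \frac{32H\big(\nu+4\Sigma^-(W)\big)}{\sqrt W}+2H\delta\Big\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:sym}.

\begin{remark}
By Lemma~\ref{lem:loc}, a constant and finitely many sinusoids may be removed from each $d_i$ before computing $\sigma$ in either theorem. If the only noise is constant aging and finitely many sinusoidal cycles of unknown periods, then $\Err=0$.
\end{remark}

\subsection{Optimality}\label{ssec:opt}

Call a profile $\sigma:[1,\infty)\to(0,\infty)$ \emph{regular} if $\sigma(\tau)/\tau$ is nonincreasing and $\tau^\beta\sigma(\tau)$ is nondecreasing for some $\beta\in[0,\frac12)$. This covers flicker frequency noise ($\sigma$ constant), random-walk frequency noise ($\sigma\propto\sqrt\tau$), arbitrary wander of bounded power ($\sigma\propto\tau$), and their sums. White frequency noise is the excluded endpoint $\beta=\frac12$, at which $\sqrt W\Sigma^+(W)$ exceeds $W\sigma(W)$ by a logarithm.

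Let $W_*$ be the largest integer $W\ge2$ with $W^{3/2}\sigma(W)\le H\nu$, and let $W_*=1$ if there is none. This is the Allan intercept of a link with jitter $H\nu$. Let $\dist(i,j)$ be the length of a shortest directed path from $i$ to $j$, and let $D_i=\dist(i,0)$. The \emph{depth} $D$ is $\max_iD_i$ in the worst-node norm. In the average norm it is the largest integer such that $D_i\ge D$ for at least half of the clients.

We compare ST with \emph{informed protocols}. In these, $u_i(t)$ is any measurable function of the network, the levels $(\nu,\delta,\sigma)$, and the measurements $e_j(s)$ with $s+\dist(i,j)<t$. Such a protocol may relay unlimited data at one hop per poll.

\begin{theorem}[Lower Bound]\label{th:low}
Fix a network, one of the two norms, levels $\nu,\delta\ge0$ and a regular profile $\sigma$. Let $\bar W=\max\{D,W_*\}$. For every informed protocol there is noise satisfying Assumption~\ref{as}, with constant bias and levels at most $(\nu,\delta,\sigma)$, such that
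\begin{equation}\label{eq:low}
\big(\mathbb E\,\Err^2\big)^{1/2}\ge\max\Big\{H\delta,\ \tfrac1{60}\bar W\sigma(\bar W)\Big\}.
\end{equation}
\end{theorem}

\begin{corollary}[Minimax Accuracy]\label{cor}
Let the noise have levels at most $(\nu,\delta,\sigma)$, with $\sigma$ regular. Under ST, almost surely
\[
\Err\le C_\beta\big(H\delta+\hat W\sigma(\hat W)\big),
\]
where $C_\beta$ depends only on $\beta$, and
\begin{enumerate}
\item $\hat W=\max\{H,W_*\}$ in the setting of Theorem~\ref{th:dir};
\item $\hat W=W_*$ in the setting of Theorem~\ref{th:sym}, provided $\nu\ge\Sigma^-(2W_*)$.
\end{enumerate}
Hence ST is within a constant factor of the best worst-case error of informed protocols in case 1) when $H=O(\max\{D,W_*\})$, and always in case 2).
\end{corollary}

Both proofs are in Appendix~\ref{app:low}. Case 1) includes every tree with unit weights, at all noise levels. The worst case is taken over noise that may be correlated across nodes. A protocol that knows the noise to be independent across nodes may do better.

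\section{Examples}\label{sec:ex}

The comparisons below are analytical. The lower bounds in Examples 2 and 3 are proved in Appendix~\ref{app:ex}.

\medskip
\noindent{\bf Example 1 (Jitter and wander tradeoff):}
As in \cite{mallada}, let each $d_i$ be white, say Gaussian with variance $q$. Then $\rms(\Delta_\tau^2h_i)^2=q(2\tau^3+\tau)/3$, so we may take $\sigma(\tau)=\sqrt{q\tau/2}$. Put $W=\max\{32H,(H\nu)^{1/2}q^{-1/4}\}$ in \eqref{eq:dir}, and $W^2=144H(\nu/\sqrt q+\log_22H)$ in \eqref{eq:sym}. With an absolute constant $C$, this gives
\begin{align}
\Err^2&\le C\big(H^2\delta^2+q^{1/4}(H\nu)^{3/2}+qH^3\big)&&\text{on directed graphs,}\label{eq:rw1}\\
\Err^2&\le C\big(H^2\delta^2+q^{1/4}(H\nu)^{3/2}+q(H\log_22H)^{3/2}\big)&&\text{on symmetric graphs.}\label{eq:rw2}
\end{align}
The last term is dominated by the second when $H\le\nu/\sqrt q$ in \eqref{eq:rw1}, and when $\log_22H\le\nu/\sqrt q$ in \eqref{eq:rw2}.

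\medskip
In the next two examples every clock, the leader included, has independent white Gaussian wander of variance $q$. We take $r_i=1$ and $\delta=0$, fix $q$ and $\nu$, and let $n$ grow.

\medskip
\noindent{\bf Example 2 (Client-server chain):}
Let $\alpha_{i,i-1}=1$, so that $H=n$. By \eqref{eq:rw1}, ST has $\Err^2=O(n^3)$. Every informed protocol has $\mathbb E\,\Err^2=\Omega(n^3)$. A fixed linear time-invariant protocol of finite order, used at every node, has an error that is infinite or grows exponentially with $n$.

\medskip
\noindent{\bf Example 3 (Timing loops):}
Let the clients form a bidirectional path with weights $\frac12$ and the leader at one end. Then $H=\Theta(n^2)$, and \eqref{eq:rw2} gives $\Err^2=O(n^3\log^{3/2}n)$. Again every informed protocol has $\mathbb E\,\Err^2=\Omega(n^3)$. With these weights, the protocol of \cite{mallada} has $\Err^2=\Omega(n^4)$ for \emph{every} choice of its parameters $(\kappa_1,\kappa_2,p)$ that ensures convergence, even if the choice depends on $n$.

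\section{Conclusion}\label{sec:end}

Nodes that only decorrelate their own measured offsets can synchronize any fixed directed network with a reachable leader, when polls are simultaneous. Under the conditions of Corollary~\ref{cor}, their long-run error is within a constant factor of the best worst-case error available with full knowledge of the network and the noise levels.

Several questions remain before such a protocol could be deployed. We give no bound on the transient, which may be very large. Under noise, individual offsets are only shown to be $o(\sqrt t)$, and we do not prove that the clock rates stay positive. The weights $\alpha_{ij}$ are not adapted. We also do not know the minimax error on general directed graphs in which $H$ is much larger than both $D$ and $W_*$.

\appendices

\section{Proof of Lemmas}\label{app:lem}

We drop the node index. The sequence $N_T$ is nondecreasing and unbounded. Therefore $y(t)=o(\sqrt{N_t})$ implies $\max_{t\le T}|y(t)|=o(\sqrt N)$, and any fixed number of initial terms of a sum is $o(N)$. By \eqref{eq:meas}, $\|\bar e\|\le\|e\|=O(\sqrt N)$.

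\subsection{Proof of Lemma~\ref{lem:orth}}
\begin{IEEEproof}
Let $a=h+r\gamma$, so that $z-a=r(c-\gamma)$. If $\tilde e(t)\ne0$, then $c(t)-\gamma(t)=\varsigma A(t)$ and $\tilde e(t)$ has sign $\varsigma$. Hence, at all times,
\begin{equation}\label{eq:guard}
|z(t)-a(t)|\le rA(t),\qquad \tilde e(t)\big(z(t)-a(t)\big)=r|\tilde e(t)|A(t).
\end{equation}
Substituting $rc=z-h$ in \eqref{eq:gamma} gives
\[
a(t)=\frac1{\ell_t}\sum_{j=1}^{\ell_t}\big(2z(t-j)-z(t-2j)+\Delta_j^2h(t)\big).
\]
Since $\Delta_j^2h(t)=\sum_{0\le k,k'<j}d(t-k-k')$, the Cauchy--Schwarz inequality yields
\[
\frac{|a(t)|}{\eta_t}\le3\ell_t^{-1/4}\sqrt{N_t}+\ell_t^{9/4}\max_{t-2\ell_t<s\le t}|d(s)| .
\]
The last term is $o(\sqrt t)$ in setting (a), because $\ell_t^{9/4}=O(t^{1/4})$. It is eventually zero in setting (b). Thus
\begin{equation}\label{eq:astar}
a^*:=\max_{t\le T}|a(t)|/\eta_t=o(\sqrt N).
\end{equation}

\emph{Part 1).} Square the update of $A$ in \eqref{eq:upd} and sum over $t$. Use \eqref{eq:guard}, $\eta_t\le1$ and $\sum_{t\le T}\eta_t|\tilde e(t)|=A(T+1)$ to get
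\[
A(T+1)^2\le\sum_{t\le T}\eta_t\Big(\frac2r|e(t)z(t)|+e(t)^2\Big)+\frac2r\,a^*A(T+1).
\]
Without the factors $\eta_t$ the sum is $O(N)$. As $\eta_t\to0$, it is $o(N)$ with them. So $A(T+1)=o(\sqrt N)$, and 1) follows from \eqref{eq:guard} and \eqref{eq:astar}.

\emph{Part 2).} Part 1) holds at every client. By \eqref{eq:meas} and $ru=\Delta^2z-d$, the maxima of $|e|$ and $|u|$ over $t\le T$ are also $o(\sqrt N)$. Since $\sum_jj^{-2}<\infty$, so is the largest Euclidean norm $|\phi(t)|$. By construction $\bar e(t)S(t)^{\mathsf T}\phi(t)\le0$. Therefore
\[
|S(T+1)|^2\le\sum_{t\le T}\bar e(t)^2|\phi(t)|^2=o(N^2).
\]
Each inner product in 2) is a fixed multiple of a coordinate of $S(T+1)$, apart from the finitely many terms with $\ell_t<j$.

\emph{Part 3).} By \eqref{eq:guard} and $A(t-1)\le A(t)$, we have $\tilde ez\ge\tilde ea$ and $\tilde e\,\Delta z\ge\tilde e\,\Delta a$ at all times. Also $\eta_{t-1}\le2\eta_t$, so $|a(t)|+|a(t-1)|\le3\eta_ta^*$. Both inner products are thus at least $-3a^*A(T+1)=-o(N)$.
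\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:loc}}
\begin{IEEEproof}
We first show that, for a fixed polynomial $G=\sum_jg_jU^j$ and any sequence $y$ with $\|y\|=O(\sqrt N)$,
\begin{equation}\label{eq:white}
|\ip{\bar e}{Gy}|\le|G|\,\|\bar e\|\,\|y\|+o(N).
\end{equation}
Set $\bar e$ to zero after time $T$. Then $\ip{\bar e}{Gy}=\sum_{s\le T}y(s)\sum_jg_j\bar e(s+j)$. By Lemma~\ref{lem:orth},
\[
\sum_{s\in\mathbb Z}\Big|\sum_jg_j\bar e(s+j)\Big|^2=\sum_{j,k}g_jg_k^*\,\ip{\bar e}{U^{|j-k|}\bar e}=|G|^2\|\bar e\|^2+o(N).
\]
Cauchy--Schwarz gives \eqref{eq:white}, also for complex $G$ and $y$.

We may round $W$ up to a power of two, which leaves $\Sigma^\pm(W)$ unchanged. Define
\[
M_\tau=\frac1\tau\sum_{j=0}^{\tau-1}U^j,\qquad f_\tau=UM_\tau^2(2-U^\tau).
\]
Then $1-f_1=\Delta^2$. With $x=U^\tau$ we have $M_{2\tau}=M_\tau(1+x)/2$ and
\[
4(2-x)-(1+x)^2(2-x^2)=(6+4x+x^2)(1-x)^2 .
\]
Hence $f_\tau-f_{2\tau}=\frac14UM_\tau^2(6+4x+x^2)\Delta_\tau^2$. Summing over the powers of two $\tau<W$ gives
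\begin{equation}\label{eq:dec}
1-f_W=\sum_\tau G_\tau\Delta_\tau^2 ,
\end{equation}
where $G_\tau=\frac14UM_\tau^2(6+4x+x^2)$ for $\tau\ge2$, and $G_1=1+\frac14(6U+4U^2+U^3)$.

We have $|M_\tau^2|\le|M_\tau|=\tau^{-1/2}$ and $\Delta M_\tau=(1-x)/\tau$. The polynomials $x^kM_\tau$ have disjoint supports, so $|\Delta f_W|=\sqrt{14}\,W^{-3/2}$ and $|\Delta G_\tau|=\frac14\sqrt{50}\,\tau^{-3/2}$ for $\tau\ge2$. Checking $G_1$ directly, we obtain
\begin{equation}\label{eq:norms}
|f_W|\le3W^{-1/2},\quad|\Delta f_W|\le4W^{-3/2},\quad|G_\tau|\le\tfrac{11}4\tau^{-1/2},\quad|\Delta G_\tau|\le\tfrac{11}4\tau^{-3/2}.
\end{equation}

By \eqref{eq:clock} and \eqref{eq:dec},
\begin{equation}\label{eq:split}
z=f_Wz+\sum_\tau G_\tau\Delta_\tau^2h+r(1-f_W)c .
\end{equation}
Since $\Delta^2$ divides $1-f_W$, the last term is a fixed finite combination of the $U^ju$, $j\ge0$. Its inner product with $\bar e$ is $o(N)$ by Lemma~\ref{lem:orth}. For the other terms use \eqref{eq:white}, \eqref{eq:norms} and
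\[
\|\Delta_\tau^2h\|\le\sqrt2\,\tau\sigma(\tau)\sqrt T+o(\sqrt N).
\]
As $\frac{11}4\sqrt2<4$, this bounds $|\ip{\bar e}z|$ by the right side of \eqref{eq:loc1}. Part 3) of Lemma~\ref{lem:orth} and $e=\bar e+\tilde e$ give \eqref{eq:loc1}. Applying $\Delta$ to \eqref{eq:split} gives \eqref{eq:loc2} in the same way.

Finally, a constant or sinusoidal part of $d$ adds to \eqref{eq:split}, after finitely many steps, a combination of exponentials $y(t)=\zeta^t$ with $|\zeta|=1$. The polynomial $G=J^{-1}\sum_{0\le j<J}\zeta^jU^j$ has $|G|=J^{-1/2}$, and $Gy(t)=y(t)$ for $t\ge J$. By \eqref{eq:white}, $|\ip{\bar e}y|\le J^{-1/2}\|\bar e\|\sqrt T+o(N)$. Since $J$ is arbitrary, $\ip{\bar e}y=o(N)$.
\end{IEEEproof}

\section{Proof of Theorems~\ref{th:conv} and~\ref{th:dir}}\label{app:dir}

We use one standard fact \cite[Lemma 2]{lai}. If $\xi$ is a martingale difference sequence with bounded conditional variance and $y$ is predictable, then $\ip\xi y=o(\|y\|^2)+O(1)$ almost surely. Since $z$ is predictable,
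\begin{equation}\label{eq:mart}
\ip{\xi_i}{z_i}=o(N),\qquad\ip{\xi_i}{\Delta z_i}=o(N).
\end{equation}

\begin{IEEEproof}
Work in either setting, with $\nu=\delta=\sigma=0$ in setting (b). Fix $W\ge32H$, and put
\[
g=-Lz,\qquad\Theta=3W^{-1/2}Z+4\Sigma^+(W)\sqrt T .
\]
Let $V_i=\|z_i\|^2$. Since $z_i+g_i=(Pz)_i$ and $P$ is substochastic, Jensen's inequality gives $\|z_i+g_i\|^2\le(PV)_i$. That is,
\[
(LV)_i\le-\|g_i\|^2-2\ip{g_i}{z_i}.
\]
Now $g_i=e_i-\xi_i-b_i$, and $\|\bar e_i\|\le\|g_i\|+(\nu+\delta)\sqrt T+o(\sqrt N)$. By \eqref{eq:loc1} and \eqref{eq:mart},
\[
-\ip{g_i}{z_i}\le\big(\|g_i\|+(\nu+\delta)\sqrt T\big)\Theta+\delta\sqrt TZ+o(N).
\]
Combine the two displays and use $2\|g_i\|\Theta-\|g_i\|^2\le\Theta^2$. The resulting bound on $(LV)_i$ does not depend on $i$. As $L^{-1}$ is nonnegative with row sums at most $H$,
\begin{equation}\label{eq:master}
Z^2\le H\big(\Theta^2+2(\nu+\delta)\sqrt T\,\Theta+2\delta\sqrt TZ\big)+o(N).
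\end{equation}

Consider the horizons $T$ at which
\begin{equation}\label{eq:case}
Z\ge4\sqrt W\,\Sigma^+(W)\sqrt T .
\end{equation}
At these, $\Theta\le4Z/\sqrt W$ and $H\Theta^2\le Z^2/2$. Since $16/\sqrt W<3$, \eqref{eq:master} becomes
\begin{equation}\label{eq:final}
Z^2\le\Big(\frac{16H\nu}{\sqrt W}+7H\delta\Big)\sqrt TZ+o(N).
\end{equation}
In setting (a) we have $N\le T+nZ^2$. So the upper limit of $Z/\sqrt T$ along these horizons is at most the bracket in \eqref{eq:final}. At all other horizons \eqref{eq:case} fails. This proves Theorem~\ref{th:dir}.

For Theorem~\ref{th:conv}, suppose that $\sum_i\|z_i\|^2\to\infty$. We are then in setting (b), and \eqref{eq:case} always holds. Inequality \eqref{eq:final} reads $Z^2=o(N)$, which contradicts $N\le nZ^2$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:sym}}\label{app:sym}
\begin{IEEEproof}
Inner products of vector sequences are now averaged over the clients, so $Z=\|z\|$. Fix $W\ge12\sqrt H$. Define $g$ and $\Theta$ as before, and put
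\[
E=\|\bar e\|,\qquad\Theta'=4W^{-3/2}Z+4\Sigma^-(W)\sqrt T .
\]
Average Lemma~\ref{lem:loc} over $i$, using the Cauchy--Schwarz and Minkowski inequalities. A constant bias gives $\ip{b_i}{\Delta z_i}=b_iz_i(T)=o(N)$. Together with \eqref{eq:mart} and $Lz=w-e$, this yields
\begin{equation}\label{eq:two}
\ip{Lz}z\le E\Theta+\delta\sqrt TZ+o(N),\qquad\ip{Lz}{\Delta z}\le E\Theta'+o(N).
\end{equation}

Symmetry of $L$ gives the telescoping identity
\[
2\ip{Lz}{\Delta z}=\ip{L\Delta z}{\Delta z}+\tfrac1nz(T)^{\mathsf T}Lz(T).
\]
The eigenvalues of $L$ lie in $[1/H,2]$. Hence
\[
\|\Delta g\|^2\le2\ip{L\Delta z}{\Delta z}\le4E\Theta'+o(N).
\]
By Lemma~\ref{lem:orth}, $E^2=\ip{\bar e}e=\ip{\bar e}{\Delta e}+o(N)$. Therefore
\[
E\le\|\Delta e\|+o(\sqrt N)\le2\nu\sqrt T+2\sqrt{E\Theta'}+o(\sqrt N).
\]
Since $2\sqrt{E\Theta'}\le E/2+2\Theta'$, we get $E\le4\nu\sqrt T+4\Theta'+o(\sqrt N)$.

At horizons satisfying \eqref{eq:case}, $\Theta\le4Z/\sqrt W$. The bound $Z^2\le H\ip{Lz}z$ and \eqref{eq:two} then give
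\[
Z^2\le\frac{64H}{W^2}Z^2+\Big(\frac{16H(\nu+4\Sigma^-(W))}{\sqrt W}+H\delta\Big)\sqrt TZ+o(N).
\]
The first coefficient is below $\frac12$. We conclude as in Appendix~\ref{app:dir}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:low} and Corollary~\ref{cor}}\label{app:low}

The lower bound combines the shifting argument of \cite{lundelius} with the usual bump construction of nonparametric estimation \cite{tsybakov}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:low}]
Take $r_i=1$. By the definition of $H$ there is a vector $\psi$ such that $\psi$ and $HL\psi$ both have norm one.

\emph{Bias.} Take the constant sequences $h=\pm H\delta\psi$ and $b=\pm H\delta L\psi$, with no jitter. For both signs $e=-Lc$, so the protocol produces the same $c$. The two errors differ by $2H\delta\psi$, and one of them has $\Err\ge H\delta$.

\emph{A test signal.} For an integer $W\ge2$, let $Y=W\sigma(W)/14$ and
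\[
y(t)=Y\varepsilon_{\lfloor t/W\rfloor}\sin^2(\pi t/W),
\]
where the $\varepsilon_k$ are independent fair signs. As a function of real $t$, $y$ has a derivative with Lipschitz constant $2\pi^2Y/W^2$. Thus $|\Delta_\tau^2y|\le Y\min\{4,2\pi^2\tau^2/W^2\}$. The Allan deviation of $y$ is therefore at most $\sigma(W)\min\{W/\tau,\tau/W\}$, which is at most $\sigma(\tau)$ by regularity. The time average of $y^2$ is at least $Y^2/4$.

In both constructions below, $h_i$ is a multiple of $y$. Note that $z_i(t)^2\ge h_i(t)^2$ on the event $B_i(t)=\{c_i(t)h_i(t)\ge0\}$. The variables $h_i(t)^21_{B_i(t)}$ are bounded. By the reverse Fatou lemma, lower bounds on the expectations of their averages pass to $\mathbb E\,\Err^2$.

\emph{Jitter.} Suppose $W_*\ge2$ and take $W=W_*$. Let $h=y\psi$ and $w=\nu\chi HL\psi$, where $\chi$ is a scalar sequence of independent standard Gaussians. Then $e+Lc=(H\nu\chi-y)L\psi$, so $c$ is a function of the scalar sequence $y-H\nu\chi$. Given all other signs, the laws of this sequence for $\varepsilon_k=1$ and $\varepsilon_k=-1$ are Gaussian shifts of each other. Their total variation distance is at most $Y\sqrt W/(H\nu)\le1/14$. Hence $\Pr B_i(t)\ge13/28$, and $\mathbb E\,\Err^2\ge\frac{13}{28}\cdot\frac{Y^2}4$.

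\emph{Depth.} Take $W=D+1$, $h=y\1$ and $w=0$. As $(L\1)_j=\alpha_{j0}$, the signal $y$ enters $e_j$ directly only if $D_j=1$. Change $y$ from time $s$ onward. By induction on $t$, $e_j(t)$ is unchanged for $t<s+D_j-1$, and
\begin{equation}\label{eq:cone}
c_i(t)\text{ is unchanged for }t<s+D_i .
\end{equation}
Indeed, $e_j(t)$ involves only those $c_k(t)$ with $D_k\ge D_j-1$, and $D_i\le\dist(i,j)+D_j$. The sign $\varepsilon_k$ affects $y$ only at times $kW+1,\dots,kW+D$. At these times $c_i$ is independent of $\varepsilon_k$ whenever $D_i\ge D$, so $\Pr B_i(t)\ge\frac12$. In either norm, $\mathbb E\,\Err^2\ge Y^2/16$.

Both constructions give $(\mathbb E\,\Err^2)^{1/2}\ge W\sigma(W)/56$. Since $\tau\sigma(\tau)$ is nondecreasing, \eqref{eq:low} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
By regularity, $\sigma(\tau)\le(W/\tau)^\beta\sigma(W)$ for $\tau\le W$. Summing a geometric series gives $\sqrt W\Sigma^+(W)\le C_\beta W\sigma(W)$. Also $\sigma$ changes by a bounded factor when its argument does. For $W\ge2W_*$, the definition of $W_*$ gives $H\nu/\sqrt W\le W\sigma(W)$. Case 1) follows by taking $W=32\max\{H,W_*\}$ in \eqref{eq:dir}.

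In case 2), the sum $\Sigma^-(2W_*)$ has a term with $W_*\le\tau<2W_*$. So $W_*^{-1/2}\sigma(W_*)=O(\nu)$. As $H\nu=O(W_*^{3/2}\sigma(W_*))$, it follows that $H=O(W_*^2)$. Take $W=CW_*$ in \eqref{eq:sym}, with a large absolute constant $C$. The sum $\Sigma^-(W)$ has boundedly many additional terms, each $O(\nu)$, and the bound follows. The last statement is a comparison with \eqref{eq:low}.
\end{IEEEproof}

\section{Lower Bounds in the Examples}\label{app:ex}

\emph{All informed protocols.} Let $d_0$ be the wander of the leader. It enters all the $h_i$ equally. By the argument for \eqref{eq:cone}, the term $-\sum_{k=1}^{D_i}k\,d_0(t-k+1)$ of $z_i(t)$ is independent of the rest of $z_i(t)$. For $t\ge D_i$ it is Gaussian with variance at least $qD_i^3/3$. Thus $z_i(t)^2\ge qD_i^3/12$ with probability at least $\frac12$. Truncating at this level and applying the reverse Fatou lemma gives $\mathbb E\,\Err^2=\Omega(n^3)$ in both examples.

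\emph{Linear protocols on the chain.} This is the mechanism of \cite{seiler}. Let $F(\zeta)$ be the transfer function from a server's clock to its client's clock, with $F(\infty)=0$. A finite error on one link requires that $F$ be stable, $F(1)=1$ and $F'(1)=0$. As $F$ is not constant, $|F|>1$ at some point near $1$ with $|\zeta|>1$. By the maximum principle, $|F|>1$ on an arc of the unit circle. The wander of the leader contributes
\[
\frac q{2\pi}\int_{-\pi}^\pi\frac{|F(\zeta)^n-1|^2}{|\zeta-1|^4}\,d\omega,\qquad\zeta=e^{\mathrm i\omega},
\]
to the variance at node $n$, which grows exponentially.

\emph{The protocol of \cite{mallada} on the path.} Put $\kappa=\kappa_1-\kappa_2$ and $\mu=\lambda_{\max}(L)\ge\frac12$. By \cite[Theorem 2]{mallada}, convergence requires
\[
0<p<2,\qquad0<\kappa<\frac{2\kappa_1}{3p},\qquad\mu<\frac{p(\kappa_2-p\kappa)}{(\kappa_1-p\kappa)^2}.
\]
These conditions imply $0<\kappa_2<\kappa_1<9p/\mu$ and $\kappa<6/\mu$. In the mode with eigenvalue $\lambda$, the transfer function from wander to offset is, up to a delay,
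\[
f(\zeta)=\frac{\zeta}{(\zeta-1)^2+\lambda K(\zeta)},\qquad K(\zeta)=\kappa+\kappa_2\frac{\zeta-1}{\zeta-1+p}.
\]
For $\zeta=e^{\mathrm i\omega}$, $0<\omega<\pi$ and $x=|\zeta-1|^2$, we have $f=1/(\lambda K/\zeta-x)$ and
\[
\operatorname{Im}\frac K\zeta=\sin\omega\Big(\kappa_2\frac{p-x}{p^2+(1-p)x}-\kappa\Big)\le\frac{\kappa_2}p\sin\omega .
\]
Expand $f$ in powers of $1/\zeta$ and use $\frac1\pi\int_0^\pi\sin(k\omega)\cot\frac\omega2\,d\omega=1$ for $k\ge1$. Then
\[
\frac1{\lambda\kappa}=f(1)=\frac1\pi\int_0^\pi\lambda|f|^2\operatorname{Im}\frac K\zeta\,\cot\frac\omega2\,d\omega
\le\frac{2\lambda\kappa_2}p\cdot\frac1\pi\int_0^\pi|f|^2d\omega .
\]
The squared $\mathcal H_2$ norm of $f$ is therefore at least $\mu^2/(108\lambda^2)$. The wander of the leader alone gives
\[
\Err^2\ge\frac{q\mu^2}{108}\cdot\frac1n\sum_i(L^{-1}\1)_i^2 .
\]
On the path $(L^{-1}\1)_i=i(2n+1-i)$, so this is $\Omega(n^4)$.

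\end{document}
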